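\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\ri{{\mathrm{i}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{A sharp threshold between flexibility and rigidity\\ in the multidimensional inverse band problem.}
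\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the inverse band structure problem for Schr\"odinger operators $-\Delta+V$ on $\R^d$ which are periodic with respect to a fixed lattice. We ask which target functions can be approximated arbitrarily well by the first band. We prove that a smooth target of this kind is real-analytic wherever its Laplacian exceeds $2(d-1)$, and that this threshold is optimal for $d\ge3$. For $d\ge 3$ and nowhere analytic targets, we solve the problem completely, for any number of bands, by means of an explicit family of quadratic inequalities. In dimension three, the transition occurs when the effective mass is $3/2$ times the free mass.
\end{abstract}

\section{Introduction}

The purpose of this article is to find out which functions can be approximated by the lowest bands of a periodic Schr\"odinger operator in several dimensions. Such an operator has the form $A^V:=-\Delta+V$ on $L^2(\R^d)$, with $V$ real-valued and periodic. Bloch-Floquet theory splits it into operators $A_q^V$ with compact resolvent, labelled by a quasi-momentum $q\in\R^d$. The $m^{th}$ eigenvalue of $A^V_q$, seen as a function of $q$, is the $m^{th}$ band (see~\cite{Kuchment,ReedSimon} and Section~\ref{sec:Bloch}).

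\medskip

The design of materials leads to the following question: {\em the lattice being fixed, for which target functions can the distance to the first bands be made arbitrarily small by a suitable choice of $V$?}

\medskip

In dimension one, complete spectra were characterised by Marchenko and Ostrovskii~\cite{MO}. Bakhta, Ehrlacher and Gontier~\cite{BEG} stressed that applications involve only a few bands, and targets which need not be analytic. They proposed a least-squares formulation, and proved that it has a solution for one band, in dimension one, among measures with a prescribed lower bound. They also pointed out three obstacles: the set of first bands has no known description, the negative part of the potential is hard to control, and their test functions have no known analogue in higher dimension. For $d\ge2$, the literature treats the recovery of a potential from all its bands~\cite{ERT,Veliev}, the optimisation of gaps~\cite{KaoOsting}, and the generic shape of band edges~\cite{TaoYang}. When the principal part of the operator may be designed as well, one can prescribe finitely many eigenvalues~\cite{CdV}, approximate prescribed gaps~\cite{Khrabustovskyi}, or produce very general non-local limits~\cite{CES}.

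\medskip

These results do not answer the question above, in which the kinetic energy is imposed. It forces the Laplacian of the first band to be at most $2d$, a value which is reached for $V=0$. We show that the nature of the problem changes at the smaller value $2(d-1)$. Above it, a smooth limit of first bands is real-analytic, although no bound at all is assumed on the potentials. Below it, for $d\ge3$, analyticity is lost, and we determine exactly which nowhere analytic targets can be approximated. To the best of our knowledge, neither the threshold nor this characterisation has appeared in the literature.

\medskip

Several of our tools have a history. The ground state representation is used as in~\cite{KirschSimon}. The ratio $(d-1)/d$ is familiar as the dilute limit of the Hashin-Shtrikman bound for porous media~\cite{HS}. The estimate we need (Lemma~\ref{lem:thin}) belongs to the circle of ideas around Bouchitt\'e's vanishing mass conjecture, where heat flow arguments were used by Gennaioli and Rindler~\cite{GR} and by De Philippis, Gennaioli, Pigati and Rindler~\cite{DGPR}. Localising a large family of eigenfunctions by random projections is an idea from higher-order Cheeger inequalities~\cite{LOT,LRTV}. Our construction draws on homogenisation with singular measures~\cite{BF}, on weakly coupled components~\cite{MK,CES}, and on the observation that interpenetrating meshes create low-lying modes at non-zero quasi-momenta~\cite{Chen}.

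\medskip

The paper is organised as follows. Section~\ref{sec:main} fixes the setting and contains our main result (Theorem~\ref{thm:main}), which is proved in Section~\ref{sec:proofs}. In Section~\ref{sec:tests}, we apply it to two families of targets, which show that the threshold is optimal. The proof of Lemma~\ref{lem:thin} is postponed to the Appendix.

\section{Bands of periodic Schr\"odinger operators, and main results}
\label{sec:main}

We collect the standard facts that we need in Sections~\ref{sec:Bloch} and~\ref{sec:ground}. Our results are stated in Section~\ref{sec:results}.

\subsection{Bloch-Floquet theory}\label{sec:Bloch}

We fix a lattice $\Lambda\subset\R^d$, and set $\Lambda^*:=\{K\in\R^d,\ K\cdot\Lambda\subset2\pi\Z\}$. We denote by $\Gamma$ a unit cell of $\Lambda$, identified with $\R^d/\Lambda$, and by $\Gamma^*$ a compact unit cell of $\Lambda^*$. We write $q\equiv q'$ if $q-q'\in\Lambda^*$. For functions of $x$, ``periodic'' means $\Lambda$-periodic, and $u$ is called {\em $q$-periodic} if $u(x+R)=e^{\ri q\cdot R}u(x)$ for all $R\in\Lambda$. For a symmetric matrix $D$, we set $D[p]:=p\cdot Dp$. The symbol $|B|$ stands for the Hilbert-Schmidt norm of a matrix $B$, and the divergence of a matrix field is taken row by row.

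\medskip

A {\em potential} is a real-valued, bounded, periodic function $V$. The operator $A^V_q$ is defined by the quadratic form
\[
a^V(u):=\int_\Gamma|\nabla u|^2+V|u|^2
\]
on $q$-periodic functions of $H^1_{\rm loc}(\R^d)$. Its eigenvalues are $\varepsilon^V_{q,1}\le\varepsilon^V_{q,2}\le\cdots$, and we abbreviate $\varepsilon^V_q:=\varepsilon^V_{q,1}$. They are continuous and $\Lambda^*$-periodic in $q$.

The mollifications of $V$ converge to $V$ in $L^r(\Gamma)$ for all $r<\infty$, so each of their bands converges uniformly. In all questions of approximation, we may therefore assume that the potentials are smooth. We will also use the folding formula: if $L\in\N^*$ and $V(x)=L^2W(Lx)$, then
\begin{equation}\label{eq:folding}
\varepsilon^V_k=L^2\min\left\{\varepsilon^W_q,\quad Lq\equiv k\right\}.
\end{equation}
It is obtained by decomposing $k$-periodic functions under the translations of $L^{-1}\Lambda$.

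\subsection{Ground state representation}\label{sec:ground}

If $w$ is smooth, positive and periodic, an integration by parts gives, for $q$-periodic $f$,
\begin{equation}\label{eq:ground}
a^{\Delta\sqrt w/\sqrt w}\left(\sqrt w f\right)=\int_\Gamma|\nabla f|^2w.
\end{equation}
Let $V$ be smooth, and let $\sqrt w$ be the positive normalised ground state of $A_0^V$. Then $\Delta\sqrt w/\sqrt w=V-\varepsilon_0^V$. The numbers $\varepsilon^V_{q,m}-\varepsilon^V_0$ are thus the eigenvalues of the form $\int_\Gamma|\nabla f|^2w$ on $q$-periodic functions, in the space $L^2(\Gamma,w)$. Multiplying test functions by plane waves, we deduce from the min-max principle that
\begin{equation}\label{eq:lipschitz}
\left|\sqrt{\varepsilon^V_{q,m}-\varepsilon^V_0}-\sqrt{\varepsilon^V_{q',m}-\varepsilon^V_0}\right|\le|q-q'|.
\end{equation}
In particular, $0\le\varepsilon_q^V-\varepsilon_0^V\le E-1$ for all $q$ and $V$, where $E:=1+\max_{q\in\Gamma^*}|q|^2$.

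\subsection{Main results}\label{sec:results}

Let $\cT$ be the set of continuous, real-valued, $\Lambda^*$-periodic functions. As in~\cite{BEG}, we associate to $\mathbf b=(b_1,\dots,b_M)\in\cT^M$ the functional
\[
\cJ_{\mathbf b}(V):=\sum_{m=1}^M\int_{\Gamma^*}\left|b_m(q)-\varepsilon^V_{q,m}\right|^2dq.
\]
We say that $\mathbf b$ is {\em attainable} if $\inf_V\cJ_{\mathbf b}(V)=0$. For a single function $b\in\cT$, this refers to the case $M=1$. By~\eqref{eq:lipschitz}, if $\cJ_{\mathbf b}(V_j)\to0$, then the first $M$ bands are uniformly bounded and equicontinuous, hence converge uniformly to $\mathbf b$.

\medskip

We introduce the set of real symmetric matrices
\[
\cD:=\left\{D,\quad 0\le D\le I,\quad \Tr D\le d-1\right\}.
\]
A function $b\in\cT$ is called {\em heavy at $q$} if there exist $t\in\R$, $v\in\R^d$ and $D\in\cD$ such that
\begin{equation}\label{eq:heavy}
\forall n\in\Z,\ \forall p\in\R^d,\quad b(nq+p)\le b(q)+t(n^2-1)+2n\,v\cdot p+D[p].
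\end{equation}
The set of functions which are heavy at every point is denoted by $\cF$. If $b$ is heavy at $q$ and of class $C^2$ near $q$, the case $n=1$ shows that $\nabla^2b(q)\le2D$, so that $\Delta b(q)\le2(d-1)$. This is a lower bound on the effective mass, whence the name.

We say that $b$ is {\em of finite type at $q$} if, in a neighbourhood of $q$, it is the lowest eigenvalue of a real-analytic family of Hermitian matrices of finite size. In this case, $b$ is real-analytic on a dense open subset of this neighbourhood, namely where the multiplicity of the eigenvalue is locally constant. Lastly, $b$ is {\em nowhere analytic} if it is real-analytic on no non-empty open set.

\medskip

We can now state our main theorem.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] (Rigidity.) Let $d\ge1$. If $b\in\cT$ is attainable, then at every point it is heavy or of finite type.
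\item[(ii)] (Flexibility.) Let $d\ge3$. A function $b\in\cT$ belongs to $\cF$ if and only if there is a sequence of potentials $(V_j)$ such that
\begin{equation}\label{eq:allbands}
\forall m\in\N^*,\quad\max_{q\in\Gamma^*}\left|\varepsilon^{V_j}_{q,m}-b(q)\right|\xrightarrow[j\to\infty]{}0.
\end{equation}
These potentials can be chosen real-analytic.
\item[(iii)] Let $d\ge3$, $M\in\N^*$ and $\mathbf b\in\cT^M$, with $b_1$ nowhere analytic. Then $\mathbf b$ is attainable if and only if $b_1\in\cF$ and $b_1=\dots=b_M$.
\end{enumerate}
\end{theorem}

The threshold is most visible in the following consequence.

\begin{corollary}\label{cor:threshold}
Let $b\in\cT$.
\begin{enumerate}
\item[(i)] If $b$ is attainable, then it is real-analytic on every open set on which it is of class $C^\infty$ and satisfies $\Delta b>2(d-1)$.
\item[(ii)] Assume that $d\ge3$ and that $q\mapsto b(q)-D[q]$ is concave for some $D\in\cD$, for instance $D=(1-\frac1d)I$. Then $b$ is attainable if and only if
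\begin{equation}\label{eq:dilation}
\forall n\in\Z,\ \forall q\in\R^d,\quad b(nq)-b(0)\le n^2\left(b(q)-b(0)\right).
\end{equation}
\end{enumerate}
For $d\ge3$, the constant $2(d-1)$ cannot be lowered, and the constant $1-\frac1d$ cannot be raised.
\end{corollary}

The necessity of~\eqref{eq:dilation} is elementary, and so is the fact that all first bands satisfy~\eqref{eq:heavy} with $D=I$. The point is the condition on the trace. It comes from the next proposition, which says that an accumulation of bands costs one full dimension of curvature.

\begin{proposition}\label{prop:central}
Let $d\ge1$ and $\eta>0$. There exists $M\in\N^*$, depending only on $\eta$ and $\Lambda$, with the following property. If $V$ is a smooth potential and $\varepsilon^V_{q,M}\le\varepsilon^V_q+1$, then there are $t\in[0,E]$, $v\in\R^d$ with $|v|^2\le E$, and a matrix $0\le D\le I$ with $\Tr D\le d-1+\eta$, such that
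\begin{equation}\label{eq:central}
\forall n\in\Z,\ \forall p\in\R^d,\quad\varepsilon^V_{nq+p}\le\varepsilon^V_{q,M}+t(n^2-1)+2n\,v\cdot p+D[p].
\end{equation}
\end{proposition}

\begin{remark}
For $d=1$, we have $\cD=\{0\}$, and $\cF$ reduces to the constants, which are the flat limits met in~\cite[Proposition 2.4]{BEG}. For $d=2$, the rigidity statements hold, but our construction does not apply. We do not describe all attainable functions outside $\cF$. The free band $\dist(q,\Lambda^*)^2$ is one of them.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:central}}
\label{sec:proofs}

\subsection{Preliminary lemmas}

We need four lemmas. The first two serve for rigidity, and the last two for flexibility. We begin with a bound on the mass that a density can put on a small set. It is essential that the constant in front of $\|Y\|_{L^1}$ be close to $1$. The proof is in Appendix~\ref{sec:appendix}.

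\begin{lemma}\label{lem:thin}
For all $\alpha>0$, there is $C>0$, depending only on $\alpha$ and $\Lambda$, such that the following holds. Let $\rho$ be smooth, positive and periodic, and assume that $\nabla\rho=\dv Y+g$ in the sense of distributions, for a periodic matrix field $Y$ and a periodic vector field $g$, both integrable on $\Gamma$. Then, for all measurable $S\subset\Gamma$,
\[
\int_S\rho\le(1+\alpha)\|Y\|_{L^1(\Gamma)}+C|S|^{\frac1{d+1}}\left(\|\rho\|_{L^1(\Gamma)}+\|g\|_{L^1(\Gamma)}\right).
\]
\end{lemma}

The second lemma is analytic perturbation theory~\cite[Chapter VII]{Kato}, with constants which do not depend on the potential.

\begin{lemma}\label{lem:analytic}
Let $(V_j)$ be smooth potentials whose first bands converge uniformly to $b$. Assume that, for some $q$ and $M$, the sequence $(\varepsilon^{V_j}_{q,M})$ is bounded and $\inf_j(\varepsilon^{V_j}_{q,M+1}-\varepsilon^{V_j}_{q,M})>0$. Then $b$ is of finite type at $q$.
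\end{lemma}

\begin{proof}
Fix $j$, and let $w$ be associated to $V=V_j$ as in Section~\ref{sec:ground}. For $p\in\C^d$, consider the following form on $q$-periodic functions, in the space $L^2(\Gamma,w)$:
\[
\mathfrak a_p(f,g):=\int_\Gamma\left[(\nabla\overline f-\ri p\overline f)\cdot(\nabla g+\ri pg)+\overline fg\right]w.
\]
It is polynomial in $p$, and $|(\mathfrak a_p-\mathfrak a_0)(f,g)|\le2|p|\,\mathfrak a_0(f,f)^{1/2}\mathfrak a_0(g,g)^{1/2}$ for $|p|\le1$. By a Neumann series, the inverse $T(p)$ of the associated operator is holomorphic for $|p|<1/4$, and $\|T(p)-T(0)\|\le4|p|$. For real $p$, it is self-adjoint with eigenvalues $(1+\varepsilon^V_{q+p,m}-\varepsilon^V_0)^{-1}\in(0,1]$.

The $M$ largest eigenvalues of $T(0)$ are separated from the rest of its spectrum, uniformly in $j$. On a complex ball independent of $j$, the corresponding Riesz projection $\Pi(p)$ is therefore holomorphic, with $\|\Pi(p)-\Pi(0)\|\le1/2$. Let $(f_a)$ be an orthonormal basis of the range of $\Pi(0)$, and set
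\[
S(p):=\big(\langle f_a,\Pi(p)f_{a'}\rangle\big)_{a,a'},\qquad
H_j(p):=S(p)^{-1/2}\big(\langle f_a,T(p)\Pi(p)f_{a'}\rangle\big)_{a,a'}S(p)^{-1/2}.
\]
The $M\times M$ matrices $H_j(p)$ are holomorphic and uniformly bounded. For real $p$, $H_j(p)$ represents $T(p)$ on the range of $\Pi(p)$ in an orthonormal basis. By Montel's theorem, a subsequence converges to a holomorphic $H(p)$. For small real $p$, this matrix is Hermitian and positive definite, and $b(q+p)$ is the lowest eigenvalue of $H(p)^{-1}-1+b(0)$.
\end{proof}

Next, we approximate an element of $\cF$ by a lower envelope of paraboloids with rational centres. For $N\ge2$, we set $\omega_N(n):=\sin^2(\pi n/N)/\sin^2(\pi/N)$.

\begin{lemma}\label{lem:envelope}
Let $d\ge2$, $b\in\cF$ and $\eta>0$. There exist a prime number $N$ and, for $1\le i\le r$, numbers $c_i\in\R$ and $s_i>0$, points $\kappa_i\in N^{-1}\Lambda^*\setminus\Lambda^*$, and matrices $0<D_i<I$ of trace $d-1$, such that
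\begin{align}
\forall i,\ \forall n\in\Z,\ \forall p\in\R^d,\quad& c_i+s_i\,\omega_N(n)+D_i[p]\ge b(n\kappa_i+p)-\eta,\label{eq:env1}\\
\forall k\in\Gamma^*,\quad&\min_i\left(c_i+s_i+D_i[k-\kappa_i]\right)\le b(k)+\eta.\label{eq:env2}
\end{align}
\end{lemma}

\begin{proof}
Enlarging $D$ preserves~\eqref{eq:heavy}, so we may take $\Tr D=d-1$. For $\lambda\in(0,1)$, the function $\lambda b$ then satisfies~\eqref{eq:heavy} with the matrix $\lambda D+(1-\lambda)(1-\frac1d)I$. Since $\lambda b\to b$ uniformly as $\lambda\to1$, it is enough to treat the case where $0<D<I$ and $\Tr D=d-1$ at every point.

Fix $q\in\Gamma^*$, and set $c:=b(q)-t$, $s:=t-v\cdot D^{-1}v$ and $\kappa:=q-D^{-1}v$. Completing the square in~\eqref{eq:heavy} gives
\[
\forall n\in\Z,\ \forall p\in\R^d,\quad b(n\kappa+p)\le c+sn^2+D[p],
\]
with equality for $n=1$ and $p=q-\kappa$. As $b$ is bounded, $s\ge0$. By compactness, finitely many of these quadruples $(c,s,\kappa,D)$ satisfy~\eqref{eq:env2} with $\eta/3$ in place of $\eta$. We add $\eta/3$ to each $s_i$, and replace $\kappa_i$ with a closest point of $N^{-1}\Lambda^*\setminus\Lambda^*$.

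Both sides of~\eqref{eq:env1} are now $N$-periodic in $n$, so we may assume $|n|\le N/2$. Then $\omega_N(n)\ge4n^2/\pi^2$. Hence there is $n_0$, independent of $N$, such that the left-hand side exceeds $\max b$ for $|n|\ge n_0$. As $N\to\infty$, the displacement of $\kappa_i$ tends to $0$, and $\omega_N(n)\to n^2$ for $|n|<n_0$. Since $b$ is uniformly continuous, both~\eqref{eq:env1} and~\eqref{eq:env2} hold for $N$ large.
\end{proof}

To each $\kappa_i$, we associate the sublattice $\Lambda_i:=\{R\in\Lambda,\ \kappa_i\cdot R\in2\pi\Z\}$. It has index $N$, and its dual lattice is $\Lambda_i^*=\Lambda^*+\Z\kappa_i$. We fix $R_i\in\Lambda$ with $\kappa_i\cdot R_i\in2\pi/N+2\pi\Z$. The last lemma provides disjoint conducting networks, with period lattices $\Lambda_i$ and effective conductivities close to $D_i$. This is the only place where the assumption $d\ge3$ is used.

\begin{lemma}\label{lem:networks}
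Let $d\ge3$ and $\alpha\in(0,1)$, and let $(\kappa_i,D_i)_{1\le i\le r}$ be as in Lemma~\ref{lem:envelope}, repetitions being allowed. There exist $C>0$, non-negative $\Lambda_i$-periodic measures $\nu_i$ of mass $1$ on $\R^d/\Lambda_i$, and points $h_i,h_i'\in\supp\nu_i$, with the following properties. Integrals against $\nu_i$ are taken over $\R^d/\Lambda_i$, and $\cE_i(f):=\int|\nabla f|^2d\nu_i$.
\begin{enumerate}
\item[(a)] The sets $\supp\nu_i+R$, for $1\le i\le r$ and $R\in\Lambda/\Lambda_i$, are pairwise disjoint. The segments $I_i:=[h_i,h_i'+R_i]$ and their $\Lambda$-translates are pairwise disjoint, and meet these sets only at their endpoints.
\item[(b)] For all $q\in\R^d$ and all smooth $q$-periodic $f$,
\[
\int\big(|f|-|f(h_i)|\big)^2d\nu_i+|f(h_i')-f(h_i)|^2+\dist(q,\Lambda_i^*)^2|f(h_i)|^2\le C\cE_i(f).
\]
\item[(c)] If moreover $q\in p+\Lambda_i^*$ with $|p|\le1/C$, then $\cE_i(f)\ge D_i[p]\left((1-\alpha)|f(h_i)|^2-C\cE_i(f)\right)$.
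\item[(d)] There are smooth, real, periodic functions $\chi_{i,p}$, linear in $p\in\R^d$, such that
\[
\int|p+\nabla\chi_{i,p}|^2d\nu_i\le(1+\alpha)D_i[p].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The networks are made of hyperplanes, which are gathered into threads near their crossings. All of them are built at the same time, but we omit the index $i$ when possible.

\medskip

{\em Step 1: hyperplanes.} We write $D_i=\sum_{k=1}^d\theta_k(I-u_k\otimes u_k)$, where $(u_k)$ is an orthonormal basis, $\theta_k>0$ and $\sum_k\theta_k=1$. The directions of the vectors of $\kappa_i+\Lambda^*$ are dense in the sphere, so we can choose $K_1,\dots,K_d\in\kappa_i+\Lambda^*$ with directions close to $u_1,\dots,u_d$. As these vectors lie in $N^{-1}\Lambda^*$, there are non-zero $a_l\in\Lambda_i$ with $K_k\cdot a_l=0$ for $k\ne l$. The unit vectors $e_l:=a_l/|a_l|$ are close to $\pm u_l$. We set
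\[
\Sigma_k:=\left\{x\in\R^d,\quad K_k\cdot x\in z_k+2\pi\Z\right\}.
\]
This union of hyperplanes is $\Lambda_i$-periodic, and its $N$ translates under $\Lambda/\Lambda_i$ are disjoint. We choose the numbers $z_k$ so that no hyperplane lies in $\Sigma_k+\Lambda$ for two different pairs $(i,k)$. Let $\sigma_k$ be the multiple of the surface measure on $\Sigma_k$ which has mass $\theta_k$ on $\R^d/\Lambda_i$.

The hyperplanes of all the sets $\Sigma_k+\Lambda$, for all $i$ and $k$, form a locally finite periodic arrangement. Let $Z$ be the union of their pairwise intersections. For $\delta\in(0,1/2)$, we set
\[
U:=\{\dist(\cdot,Z)<2\delta\}\quad\text{and}\quad\zeta:=\min\left\{1,\left(2-\delta^{-1}\dist(\cdot,Z)\right)_+\right\}.
\]
Below, $o(1)$ denotes a quantity which is arbitrarily small if the directions of the $K_k$ are close enough to the $u_k$, and if $\delta$ is then small enough. For instance, $\sigma_k|_U$ has mass $o(1)$ on $\R^d/\Lambda_i$.

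\medskip

{\em Step 2: threads.} For $l\ne k$, the set $\Sigma_k$ is foliated by lines of direction $e_l$. Modulo $\Lambda_i$, these lines form a compact manifold of dimension $d-2\ge1$. We select finitely many of them modulo $\Lambda_i$, called {\em threads}, so that every line lies within distance $\delta^2$ of a parallel thread of the same hyperplane. The threads of $\Sigma_k+R$ are defined by translation.

We require that no thread is contained in $Z$, and that threads of different hyperplanes never meet. This is achieved by selecting them one at a time. Indeed, the previous threads of the other hyperplanes meet a given hyperplane in a countable set, so only a null set of lines is forbidden.

For $x\in\Sigma_k$, let $y_{kl}(x)$ be a shortest vector from $x$ to a thread of direction $e_l$ in the same hyperplane. We choose it Borel, $\Lambda_i$-periodic and constant in the direction $e_l$, and we set
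\[
\pi_{kl}(x):=x+\zeta(x)y_{kl}(x).
\]
This map is the identity outside $U$. It is Lipschitz along each line of direction $e_l$, with $|\partial_{e_l}\pi_{kl}|\le1+\delta$. If $H$ is the hyperplane containing $x$, then $\pi_{kl}(x)$ belongs to the closed set
\[
\widehat H:=\{x'\in H,\ \dist(x',Z)\ge\delta/2\}\cup\{\text{threads of }H\}.
\]
The sets $\widehat H$ are pairwise disjoint, since a common point of two of them would lie in $Z$, hence on a thread of each.

Every thread of direction $e_l$ in $\Sigma_k$ crosses $\Sigma_l$. We fix one crossing point, and call it the {\em anchor} of the thread. It lies in $Z$, and $\zeta=1$ within distance $\delta$ of it. Hence all the lines which are pushed by $\pi_{kl}$ towards this thread pass through its anchor.

\medskip

{\em Step 3: wires.} The complement $\Omega$ of the union of all the sets $\widehat H$ is open and connected. Indeed, the chambers of the arrangement are bounded convex polytopes, and each of their facets contains points of $\Omega$ near its relative boundary. We choose short segments $I_i\subset\Omega$ whose $\Lambda$-translates are all disjoint, and name their endpoints $h_i$ and $h_i'+R_i$.

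We join $h_i$ by polygonal arcs to $h_i'$, to $h_i+R$ for each $R$ in a basis of $\Lambda_i$, and to the anchor of one thread in each $\Lambda_i$-orbit of threads of $\Sigma_1,\dots,\Sigma_d$. An anchor lies on the boundary of a chamber, so these arcs can be drawn in $\Omega$, except for the anchors themselves. Since $d\ge3$, general position ensures that the arcs, the segments and all their $\Lambda$-translates meet only at common endpoints. Let $\sigma_0$ be the multiple of the length measure on the $\Lambda_i$-translates of the arcs issued from $h_i$ which has mass $\delta$ on $\R^d/\Lambda_i$. We set
\[
\widetilde\nu:=\sigma_0+\sum_{k=1}^d\sigma_k|_{U^c}+\sum_{k\ne l}(\pi_{kl})_*\left(\sigma_k|_U\right).
\]
Its mass is $1+o(1)$, and we define $\nu_i$ by normalising it. Property (a) holds by construction.

\medskip

{\em Step 4: estimates.} Let $f$ be smooth and $q$-periodic. Integration along an arc gives $|f(x)-f(h_i)|^2\le C\cE_i(f)$ at each of its points. This applies to $h_i'$ and to the anchors. It also applies to the points $h_i+R$, which bounds $\dist(q,\Lambda_i^*)|f(h_i)|$. On each line of direction $e_l$ in $\Sigma_k$, the function $|f\circ\pi_{kl}|$ is $|a_l|$-periodic, and takes at some point the value of $|f|$ at an anchor. Integrating along the lines, we get
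\[
\int\big(|f\circ\pi_{kl}|-|f(h_i)|\big)^2d\sigma_k\le C\cE_i(f)+C\int|\nabla f|^2\circ\pi_{kl}\,d\sigma_k.
\]
Since $(\pi_{kl})_*\sigma_k\le\widetilde\nu\le\sigma_0+\sum_{k'\ne l'}(\pi_{k'l'})_*\sigma_{k'}$, property (b) follows.

Assume now that $q\in p+\Lambda_i^*$ with $|p\cdot a_l|\le\pi$ for all $l$. Translation by $a_l$ multiplies $f\circ\pi_{kl}$ by $e^{\ri p\cdot a_l}$. Outside $U$, we have $\sum_l|\partial_{e_l}f|^2\le(1+o(1))|\nabla f|^2$. In $U$, we have $|\partial_{e_l}(f\circ\pi_{kl})|\le(1+\delta)|\nabla f|\circ\pi_{kl}$. Together with Fourier series on each line, this gives
\[
(1+o(1))\,\cE_i(f)\ge\sum_{k\ne l}\int|\partial_{e_l}(f\circ\pi_{kl})|^2d\sigma_k\ge\sum_{k\ne l}(p\cdot e_l)^2\int|f\circ\pi_{kl}|^2d\sigma_k.
\]
By (b), the last integral is at least $(1-\delta)\theta_k|f(h_i)|^2-C\cE_i(f)$. As $\sum_{k\ne l}\theta_k(p\cdot e_l)^2=(1+o(1))D_i[p]$, we obtain (c).

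Lastly, the closed periodic sets $(\Sigma_k+\Lambda)\setminus U$, for $1\le k\le d$, are disjoint. Let $0\le\varphi_k\le1$ be smooth periodic functions with disjoint supports, equal to $1$ on these respective sets. For $J$ a large multiple of $N$, the function
\[
\chi_{i,p}(x):=-\sum_{k=1}^d\varphi_k(x)\,\frac{p\cdot K_k}{J|K_k|^2}\,\sin\big(J(K_k\cdot x-z_k)\big)
\]
is periodic, and $|p+\nabla\chi_{i,p}|\le3|p|$ everywhere. On $\Sigma_k\setminus U$, the vector $p+\nabla\chi_{i,p}$ is the projection of $p$ on $K_k^\perp$. The other parts of $\widetilde\nu$ have mass $o(1)$. Hence $\int|p+\nabla\chi_{i,p}|^2d\nu_i\le D_i[p]+o(1)|p|^2$, which gives (d).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:central}}

For a continuous periodic function $\rho\ge0$, we define the matrix $D_\rho$ by
\[
D_\rho[p]:=\inf_\chi\int_\Gamma|p+\nabla\chi|^2\rho,
\]
where $\chi$ runs over smooth, real, periodic functions. It is non-decreasing and homogeneous of degree one in $\rho$, and $0\le D_\rho\le(\int_\Gamma\rho)I$.

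Let $w$ be as in Section~\ref{sec:ground}. Let $f_1,\dots,f_M$ be the first $q$-periodic eigenfunctions, orthonormal in $L^2(\Gamma,w)$. They are smooth, and their eigenvalues $\lambda_m=\varepsilon^V_{q,m}-\varepsilon_0^V$ are at most $E$. We set $f:=(f_1,\dots,f_M)$, seen as a column vector, and
\[
D:=D_{\overline\rho},\quad\text{where}\quad\overline\rho:=M^{-1}|f|^2w.
\]
Since $\int_\Gamma\overline\rho=1$, it holds that $0\le D\le I$.

\medskip

{\em Step 1: test functions.} Where $f_m\ne0$, we write locally $f_m=|f_m|e^{\ri\vartheta_m}$, and we set
\[
t_m:=\int_\Gamma|f_m|^2|\nabla\vartheta_m|^2w\in[0,\lambda_m],\qquad v_m:=\int_\Gamma{\rm Im}\left(\overline{f_m}\nabla f_m\right)w,
\]
so that $|v_m|^2\le\lambda_m$. The current $w\,{\rm Im}(\overline{f_m}\nabla f_m)$ is divergence-free, by the eigenvalue equation. Consider the function
\[
g_m:=|f_m|\,e^{\ri(n\vartheta_m+p\cdot x+\chi)},
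\]
extended by $0$ where $f_m=0$. It is Lipschitz, normalised and $(nq+p)$-periodic. The gradients of $f_m$ and $g_m$ vanish almost everywhere on $\{f_m=0\}$, and elsewhere $|\nabla g_m|^2=|\nabla|f_m||^2+|f_m|^2|n\nabla\vartheta_m+p+\nabla\chi|^2$. Therefore,
\begin{equation}\label{eq:test}
\varepsilon^V_{nq+p}-\varepsilon_0^V\le\lambda_m+t_m(n^2-1)+2n\,v_m\cdot p+\int_\Gamma|p+\nabla\chi|^2|f_m|^2w.
\end{equation}
Averaging over $m$ and optimising in $\chi$ gives~\eqref{eq:central}, where $t$ and $v$ are the averages of the $t_m$ and of the $v_m$. It remains to bound $\Tr D$.

\medskip

{\em Step 2: a map into a large sphere.} We set
\[
\rho:=\frac1{M'}\sqrt{1+|f|^4}\;w\quad\text{and}\quad X:=\frac{(1,ff^*)}{\sqrt{1+|f|^4}},
\]
where $M'\in[M,M+1]$ is such that $\int_\Gamma\rho=1$. Then $D\le(1+1/M)D_\rho$. The map $X$ is smooth and periodic. It takes values in the unit sphere of the Euclidean space of pairs made of a real number and a Hermitian matrix. We have $|\nabla X|\le2|f||\nabla f|/\sqrt{1+|f|^4}$, and $\int_\Gamma X\rho=(1,I)/M'$ by orthonormality. Hence
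\begin{equation}\label{eq:X}
0\le X(x)\cdot X(y)\le1,\qquad\left|\int_\Gamma X\rho\right|^2\le\frac2M,\qquad\int_\Gamma|\nabla X|^2\rho\le4E.
\end{equation}
Let $P$ be the matrix field obtained by projecting each row of $I$, in $L^2(\Gamma,\rho)^d$, on the orthogonal complement of the gradients of periodic functions. Then
\begin{equation}\label{eq:P}
\dv(\rho P)=0,\qquad\int_\Gamma|P|^2\rho=\Tr D_\rho\le d,\qquad\int_\Gamma|I-P|^2\rho=d-\Tr D_\rho.
\end{equation}

\medskip

{\em Step 3: random localisation.} We now write $\rho$ as an average of densities which live on very small sets. Let $\xi$ be a standard Gaussian vector in the target space of $X$. For $\lambda>0$, we set
\[
G(x):=e^{\lambda\xi\cdot X(x)-\lambda^2/2}\quad\text{and}\quad S:=\{x\in\Gamma,\ \xi\cdot X(x)\ge\lambda/2\}.
\]
For each $x$, the variable $\xi\cdot X(x)$ is a standard Gaussian. Hence $\E G(x)=1$, and
\begin{equation}\label{eq:tails}
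\E|S|\le e^{-\lambda^2/8}|\Gamma|,\qquad\E\int_SG\rho\ge1-e^{-\lambda^2/8}.
\end{equation}
The derivatives of $X$ are orthogonal to $X$, so $\xi\cdot\nabla X(x)$ is independent of $G(x)$, and $\E|\nabla G|\le\lambda|\nabla X|$. From~\eqref{eq:P}, we have
\[
\nabla(G\rho)=\dv Y+g,\quad\text{with}\quad Y:=G\rho\,(I-P)\quad\text{and}\quad g:=\rho P\nabla G.
\]
The Cauchy-Schwarz inequality gives $\E\|Y\|_{L^1}\le\sqrt{d-\Tr D_\rho}$ and $\E\|g\|_{L^1}\le2\lambda\sqrt{dE}$.

Assume that $M\ge2e^{\lambda^2}$. Since $e^{\lambda^2s}\le1+e^{\lambda^2}s$ for $s\in[0,1]$, it follows from~\eqref{eq:X} that
\begin{equation}\label{eq:second}
\E\left(\int_\Gamma G\rho\right)^2=\int_\Gamma\int_\Gamma e^{\lambda^2X(x)\cdot X(y)}\rho(x)\rho(y)\,dx\,dy\le1+\frac{2e^{\lambda^2}}M\le2.
\end{equation}
By~\eqref{eq:tails}, the event $|S|>e^{-\lambda^2/16}|\Gamma|$ has probability at most $e^{-\lambda^2/16}$. By~\eqref{eq:second}, it contributes at most $\sqrt2e^{-\lambda^2/32}$ to $\E\int_SG\rho$. On its complement, we apply Lemma~\ref{lem:thin} to $G\rho$. This leads to
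\[
1-e^{-\lambda^2/8}\le\sqrt2e^{-\lambda^2/32}+(1+\alpha)\sqrt{d-\Tr D_\rho}+Ce^{-\frac{\lambda^2}{16(d+1)}}\left(1+2\lambda\sqrt{dE}\right),
\]
where $C$ depends only on $\alpha$ and $\Lambda$. Choosing $\alpha$ small and then $\lambda$ large, in terms of $\eta$ and $\Lambda$ only, we get $\Tr D_\rho\le d-1+\eta/2$. Hence $\Tr D\le d-1+\eta$ as soon as $M\ge\max\{2e^{\lambda^2},2d/\eta\}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofthm}

Let $(V_j)$ be potentials whose first bands converge uniformly to $b$. Changing the first $j$ bands of $V_j$ by at most $1/j$, we may assume that $V_j$ is smooth. We say that the bands {\em collapse at $q$} if $\varepsilon^{V_j}_{q,m}\to b(q)$ for all $m\in\N^*$.

If they collapse at $q$, then for each $\eta>0$, Proposition~\ref{prop:central} applies to $V_j$ for $j$ large. The triples $(t,v,D)$ stay in a compact set. Letting $j\to\infty$ and then $\eta\to0$ in~\eqref{eq:central}, we see that $b$ is heavy at $q$. If they do not collapse, let $M\ge1$ be the smallest integer such that $\varepsilon^{V_j}_{q,M+1}$ does not converge to $b(q)$. Then Lemma~\ref{lem:analytic} applies to a subsequence, and $b$ is of finite type at $q$.

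This proves (i), and shows that~\eqref{eq:allbands} implies $b\in\cF$. It also gives the necessity in (iii): a nowhere analytic function is of finite type at no point, so the bands collapse everywhere.

\medskip

It remains to prove that if $d\ge3$, $b\in\cF$, $\eta>0$ and $M\in\N^*$, then some real-analytic potential $V$ satisfies
\begin{equation}\label{eq:goal}
\forall k\in\Gamma^*,\quad b(k)-3\eta\le\varepsilon^V_{k,1}\le\varepsilon^V_{k,M}\le b(k)+3\eta.
\end{equation}
Indeed, the choice $M=j$ and $\eta=1/j$ then completes the proof of (ii), and hence of (iii).

We take the quadruples $(c_i,s_i,\kappa_i,D_i)$ of Lemma~\ref{lem:envelope}, and repeat each of them $M$ times. We apply Lemma~\ref{lem:networks} to this list, with $\alpha\in(0,1/2)$ such that $2\alpha(\|b\|_\infty+|c_i|+\eta)\le\eta$ for all $i$. For a large integer $L\in1+N\Z$, we define the periodic measure $\mu_i$ by requiring that, for all continuous periodic $F$,
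\[
\int_\Gamma F\,d\mu_i=\int F\,d\nu_i+\frac{s_i|I_i|}{L^2|e^{2\ri\pi/N}-1|^2}\int_{I_i}F.
\]
Here, $|I_i|$ is the length of $I_i$. Thus $\mu_i$ consists of $N$ translates of $\nu_i$, joined cyclically by weak links.

\medskip

{\em Step 1: lower bound.} We claim that for $L$ large, for all $i$, all $q$ and all smooth $q$-periodic $f$,
\begin{equation}\label{eq:lower}
\int_\Gamma\left(L^2|\nabla f|^2+c_i|f|^2\right)d\mu_i\ge\left(b(Lq)-3\eta\right)\int_\Gamma|f|^2d\mu_i.
\end{equation}
Otherwise, for some $i$ and along a sequence $L\to\infty$, there are $q_L$-periodic functions $f_L$ which violate~\eqref{eq:lower} and satisfy $\int_\Gamma|f_L|^2d\mu_i=1$. Then $\cE_i(f_L)=O(L^{-2})$ and $\int_{I_i}|\nabla f_L|^2=O(1)$.

By (b), we have $\|f_L\|_{L^2(\nu_i)}=|f_L(h_i)|+O(1/L)$. Hence $f_L$ is bounded on $I_i$, the link carries a mass $O(L^{-2})$, and $|f_L(h_i)|\to1$. Using (b) again, we get $f_L(h_i')-f_L(h_i)\to0$ and $\dist(q_L,\Lambda_i^*)=O(1/L)$. Up to a subsequence, we can therefore write
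\[
q_L\equiv n\kappa_i+p_L/L,\quad\text{with $n$ fixed and }p_L\to p.
\]
Since $L\in1+N\Z$, it holds that $Lq_L\equiv n\kappa_i+p_L$. Property (c) gives $\liminf L^2\cE_i(f_L)\ge(1-\alpha)D_i[p]$. On the link,
\[
|I_i|\int_{I_i}|\nabla f_L|^2\ge\left|e^{\ri q_L\cdot R_i}f_L(h_i')-f_L(h_i)\right|^2\xrightarrow[L\to\infty]{}\left|e^{2\ri\pi n/N}-1\right|^2.
\]
Passing to the limit, we obtain
\[
c_i+s_i\,\omega_N(n)+(1-\alpha)D_i[p]\le b(n\kappa_i+p)-3\eta.
\]
In particular $D_i[p]\le2(\|b\|_\infty+|c_i|)$, so that $\alpha D_i[p]\le\eta$. This contradicts~\eqref{eq:env1}, and the claim is proved.

\medskip

{\em Step 2: test functions.} By (a), there are smooth $\kappa_i$-periodic functions $g_i$, with pairwise disjoint supports, such that $g_i=e^{\ri\kappa_i\cdot R}$ near $\supp\nu_i+R$, $g_i=0$ near $\supp\mu_{i'}$ for $i'\ne i$, and
\[
|I_i|\int_{I_i}|\nabla g_i|^2\le(1+\alpha)\left|e^{2\ri\pi/N}-1\right|^2.
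\]
To build $g_i$, take near $I_i$ an almost affine function of the abscissa along $I_i$, equal to $1$ near $h_i$ and to $e^{2\ri\pi/N}$ near $h_i'+R_i$. Together with the prescribed constants, this defines a $\kappa_i$-periodic function on a thin neighbourhood of $\supp\mu_i$, which we multiply by a periodic cut-off function. The functions $g_i$ do not depend on $L$.

Let $k\in\Gamma^*$. The minimum in~\eqref{eq:env2} is reached by at least $M$ indices $i$. For each of them, we set $p:=k-\kappa_i$ and
\[
f_i(x):=g_i(x)\,e^{\ri(p\cdot x+\chi_{i,p}(x))/L}.
\]
This function is $(\kappa_i+p/L)$-periodic, so that $x\mapsto f_i(Lx)$ is $k$-periodic. We have $\int_\Gamma|f_i|^2d\mu_i\ge1$. By (d), for $L$ large and uniformly in $k\in\Gamma^*$,
\begin{equation}\label{eq:upper}
c_i+L^2\int_\Gamma|\nabla f_i|^2d\mu_i\le c_i+(1+\alpha)\left(D_i[p]+s_i\right)+O(1/L)\le b(k)+2\eta.
\end{equation}

\medskip

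{\em Step 3: the potential.} We fix $L$ so that~\eqref{eq:lower} and~\eqref{eq:upper} hold. For $\tau>0$, the functions $w_i:=e^{\tau\Delta}\mu_i$ are positive, periodic and real-analytic. We set
\[
w:=\sum_iw_i,\qquad W:=\frac{\Delta\sqrt w}{\sqrt w}+\frac1{L^2w}\sum_ic_iw_i,\qquad V(x):=L^2W(Lx).
\]
By~\eqref{eq:ground},
\[
L^2a^W\left(\sqrt wf\right)=\sum_i\int_\Gamma\left(L^2|\nabla f|^2+c_i|f|^2\right)w_i.
\]
Inequality~\eqref{eq:lower} holds for all translates of $\mu_i$, hence for $w_i$, which is an average of them. Summing over $i$ gives $L^2\varepsilon^W_q\ge b(Lq)-3\eta$. By~\eqref{eq:folding}, this is the first inequality in~\eqref{eq:goal}.

The functions $(\sqrt wf_i)(L\,\cdot)$ are $k$-periodic, have disjoint supports, and there are at least $M$ of them. The $f_i$ are bounded in $C^2$ uniformly in $k\in\Gamma^*$. As $\tau\to0$, the Rayleigh quotients of these functions for $a^V$ thus converge, uniformly in $k$, to
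\[
c_i+L^2\,\frac{\int_\Gamma|\nabla f_i|^2d\mu_i}{\int_\Gamma|f_i|^2d\mu_i}\le b(k)+2\eta.
\]
For $\tau$ small, the min-max principle gives the last inequality in~\eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For (i), the function $b$ is heavy at no point of the open set, so it is of finite type at all of them. By Rellich's theorem~\cite[Chapter II]{Kato}, its restriction to a segment is locally the minimum of finitely many analytic functions of one variable. Such a minimum coincides with one of these functions on each side of a given point. Being $C^\infty$, it is therefore analytic. We conclude with Siciak's theorem~\cite{Siciak}: a $C^\infty$ function on an open subset of $\R^d$, whose restriction to every open segment in this set is analytic, is real-analytic.

\medskip

For (ii), we first take $m=1$, $p=0$ and $\chi=0$ in~\eqref{eq:test}. Since $t_1\le\lambda_1$, every first band satisfies~\eqref{eq:dilation}, and so does every attainable function. Conversely, assume~\eqref{eq:dilation}, and fix $q$. By concavity, there is $v$ such that $b(q+p)\le b(q)+2v\cdot p+D[p]$ for all $p$. With $t:=b(q)-b(0)$, we get for $n\ne0$
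\[
b(nq+p)-b(0)\le n^2\left(b(q+p/n)-b(0)\right)\le tn^2+2n\,v\cdot p+D[p].
\]
The outer inequality also holds for $n=0$. Indeed, $b$ is even by~\eqref{eq:dilation}, so the concave function $b-D[\cdot]$ is maximal at $0$. This is~\eqref{eq:heavy}. Hence $b\in\cF$, and $b$ is attainable by Theorem~\ref{thm:main}. The optimality of the constants is shown in Section~\ref{sec:radial}. \qed

\section{Test cases}\label{sec:tests}

We illustrate our results on two families of targets. Throughout this section, $d\ge3$.

\subsection{Radial targets}\label{sec:radial}

Let $F\in C^\infty([0,\infty))$ be concave and non-decreasing, and assume that it is not the sum of a power series near $0$. We consider
\[
b(q):=F\left(\dist(q,\Lambda^*)^2\right)=\min_{K\in\Lambda^*}F\left(|q-K|^2\right).
\]
Its effective mass at the origin, in units of the free mass, is $1/F'(0)$. The concavity of $F$ implies~\eqref{eq:dilation}, and shows that $b-F'(0)|q|^2$ is concave. Moreover, $b$ is smooth but not analytic at $0$, and $\Delta b(0)=2dF'(0)$. By the two parts of Corollary~\ref{cor:threshold},
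\[
b\text{ is attainable}\quad\Longleftrightarrow\quad F'(0)\le1-\frac1d.
\]
This shows that both constants in the corollary are optimal. For $d=3$, the critical effective mass is $3/2$.

\medskip

If in addition $F$ is nowhere analytic and $F'(0)\le1-\frac1d$, then $\inf\cJ_b=0$, and by Section~\ref{sec:proofthm} the bands of every minimising sequence collapse. We have $\varepsilon^V_{q,m}\ge\varepsilon^0_{q,m}+\operatorname{ess\,inf}V$, and $\varepsilon^0_{q,m}\to\infty$ as $m\to\infty$. It follows that $\operatorname{ess\,inf}V_j\to-\infty$ along every minimising sequence, and that $\cJ_b$ has no minimiser. For $d\ge3$, a lower bound on the potential, as imposed in~\cite{BEG}, is therefore a true restriction: for these targets, it makes the infimum positive.

\subsection{Valleys away from the origin}

Let $q_0\in\R^d$ with $2q_0\notin\Lambda^*$, and let $g$ be any $C^2$ function near $q_0$ such that $\nabla g(q_0)=0$ and $\nabla^2g(q_0)<2D$, for some positive definite $D\in\cD$. We claim that some attainable function coincides with $g$ near $q_0$. In other words, the shape of such a valley is subject to no further local constraint.

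Adding a constant, we may assume that $s:=g(q_0)$ is positive and small. For $q$ in a closed ball $O$ centred at $q_0$, we set $Q_q(n,p):=g(q)n^2+n\nabla g(q)\cdot p+D[p]$. If $O$ is small enough, then $Q_q(n,p)\ge\frac12(sn^2+D[p])$, and on $O$ we have $g<2s$ and $g-D[\cdot]$ concave. We define $b\in\cT$ by
\[
b(k):=\min\left\{Q_q(n,p),\quad q\in O,\ n\in\Z,\ p\in\R^d,\ nq+p\equiv k\right\}.
\]
If the minimum is reached at $(q,n_0,p_0)$, then $b(nk+p)\le Q_q(nn_0,np_0+p)$ for all $n$ and $p$. This is~\eqref{eq:heavy} at the point $k$, with $t=b(k)$. Hence $b\in\cF$.

Now let $k\in O$. The terms with $n=1$ and $p=k-q$ have minimum $g(k)$, by concavity. All other terms have either $|n|\ge2$, or $|p|$ bounded from below independently of $s$, because $2q_0\notin\Lambda^*$. For $s$ small, they are at least $2s$. Hence $b=g$ on $O$, as claimed.

\appendix
\section{A heat flow estimate for the mass of small sets}\label{sec:appendix}

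We prove Lemma~\ref{lem:thin}. Heat flow proofs of related estimates can be found in~\cite{GR,DGPR}. We give a complete argument, as we need both the sharp constant and the source term $g$.

We may assume that $|S|>0$ and, by homogeneity, that $\|\rho\|_{L^1}+\|g\|_{L^1}=1$. We fix $\beta\in(0,1/3)$ such that $(1+\beta)/(1-3\beta)\le1+\alpha$. All constants below depend only on $\beta$ and $\Lambda$.

\paragraph{Smoothing the source.} Let $\tau\in(0,1]$, and set $\widetilde Y:=Y-\int_0^\tau\nabla e^{s\Delta}g\,ds$. Then
\[
\nabla\rho=\dv\widetilde Y+e^{\tau\Delta}g\quad\text{and}\quad\|\widetilde Y\|_{L^1}\le\|Y\|_{L^1}+C\sqrt\tau.
\]
For $s\ge\tau$, the functions $e^{s\Delta}\rho$ and $|e^{s\Delta}g|$ are bounded by $K:=C\tau^{-d/2}$. For $s\in(0,\tau]$, we set
\[
u:=e^{s\Delta}\rho,\qquad\ell:=\log u,\qquad B:=\frac{e^{s\Delta}\widetilde Y}u,\qquad\gamma:=\frac{e^{(s+\tau)\Delta}g}u.
\]
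These functions are smooth, and satisfy
\begin{equation}\label{eq:constraint}
(I-B)\nabla\ell=\dv B+\gamma.
\end{equation}
The idea is that, as long as $|B|$ stays away from $1$, the variations of $\ell$ are controlled by those of $B$.

\paragraph{An almost monotone quantity.} We mollify the two convex functions $(|B|-1+2\beta)_+$ and $|B|-1+2\beta$ on $\R^{d\times d}$ with the same non-negative kernel, supported in the ball of radius $\beta$. We then add $\beta(\sqrt{1+|B|^2}-1)$ to both. This gives smooth functions $\Phi_0$ and $\Phi_1$, with positive definite Hessians, which coincide for $|B|\ge1-\beta$, and satisfy
\begin{equation}\label{eq:Phi}
0\le\Phi_0(B)\le(1+\beta)|B|\quad\text{and}\quad\Phi_1(B)\le(1+\beta)|B|-(1-3\beta).
\end{equation}
Let $\varphi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $T\ge1$, we set
\[
\Psi(\ell,B):=\Phi_0(B)+\varphi\left(\frac{\ell-\log K}T\right)\left(\Phi_1(B)-\Phi_0(B)\right).
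\]
Since $u$ and $uB$ solve the heat equation, the chain rule gives $(\partial_s-\Delta)\left[u\Psi(\ell,B)\right]=-u\cQ$, where
\[
\cQ:=\sum_{j=1}^d\Big[(\Psi_{\ell\ell}+\Psi_\ell)(\partial_j\ell)^2+2\,\partial_j\ell\;\Psi_{\ell B}\cdot\partial_jB+\Psi_{BB}(\partial_jB,\partial_jB)\Big].
\]
Where $|B|>1-\beta$ or $u<K$, all derivatives of $\Psi$ involving $\ell$ vanish, so that $\cQ\ge0$. Elsewhere, these derivatives are bounded by $C/T$, we have $\Psi_{BB}\ge c>0$, and~\eqref{eq:constraint} gives $\beta|\nabla\ell|\le\sqrt d\,|\nabla B|+|\gamma|$. At such points,
\[
\cQ\ge c|\nabla B|^2-\frac CT\left(|\nabla B|^2+|\gamma|^2\right)\ge-|\gamma|^2\ge-|\gamma|.
\]
Here, we have fixed $T$ large, depending only on $\beta$ and $d$, and used that $|\gamma|\le1$ when $u\ge K$. Altogether,
\begin{equation}\label{eq:monotone}
\frac d{ds}\int_\Gamma u\,\Psi(\ell,B)\le\int_\Gamma u|\gamma|\le1.
\end{equation}

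\paragraph{Conclusion.} At time $s=\tau$, we have $u\le K$, so that $\Psi=\Phi_0\ge0$. We integrate~\eqref{eq:monotone} between $s$ and $\tau$, use~\eqref{eq:Phi} and $\int_\Gamma u|B|\le\|\widetilde Y\|_{L^1}$, and let $s\to0$. This gives
\[
0\le\tau+(1+\beta)\|\widetilde Y\|_{L^1}-(1-3\beta)\int_{\{\rho\ge e^TK\}}\rho.
\]
It follows that
\[
\int_S\rho\le\int_{\{\rho\ge e^TK\}}\rho+e^TK|S|\le(1+\alpha)\|Y\|_{L^1}+C\sqrt\tau+C\tau^{-d/2}|S|.
\]
The choice $\tau=(|S|/|\Gamma|)^{2/(d+1)}$ proves the lemma. \qed

\end{document}
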